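# A short analysis of Skoda's algorithm for the intersection of a line with a matroid polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

A. Skoda gave an algorithm which finds the last point of a half-line in the independent set polytope of a matroid on $n$ elements. He assumed a Bernoulli model for the position of the half-line in the successive simplices, and bounded the average number of iterations by $4n^5$. We give a short proof of this theorem by following the slack of a single rank inequality. For the same algorithm and under the same model, the proof yields the bound $10n^2\ln n$ for $n\ge 2$.

**Keywords:** Algorithm, matroid, independent set polytope, simplex method.

## 1 Introduction

Consider a matroid with rank function $r$ on a set $E$ of $n$ elements, and the convex hull $P$ of the incidence vectors of its independent sets. We write $x(S)=\sum_{e\in S}x_e$. By a theorem of J. Edmonds [3], the greedy algorithm finds a vertex of $P$ maximizing any given linear form, and

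$$P=\{x\in\mathbb R^n_+ \mid x(S)\le r(S)\text{ for all }S\subseteq E\}.$$

Given a nonzero vector $u\in\mathbb R^n_+$, we want to solve

$$(PL):\qquad \lambda_{\max}=\max\{\lambda\mid \lambda u\in P\}.$$

A loop either forces $\lambda_{\max}=0$ or can be deleted, and the case $n=1$ is trivial. So we assume throughout that there is no loop and that $n\ge2$. The cost of an independence test is denoted by $\gamma$.

J. Fonlupt and A. Skoda [5] solved (PL) in time $O(n^8+\gamma n^7)$. Skoda [7] then proposed a more geometric algorithm, recalled in section 2. It keeps a point $\lambda u$ as a convex combination of $n$ linearly independent vertices of $P$, called a feasible basis, and replaces one vertex at a time. Let $B_0,B_1,\dots$ be the successive feasible bases. We call such a basis *central* if all the coefficients of the combination are at least $1/n^2$. In a simplex with $n$ vertices, the points with this property form a homothetic copy of ratio $1-1/n$, whose relative volume is

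$$p=\left(1-\frac1n\right)^{n-1}.$$

This motivates the hypothesis made in [7, section 4.2].

**Bernoulli model.** *The run of the algorithm is treated as random. There are independent $0$–$1$ variables $w_1,w_2,\dots$, each equal to $1$ with probability $p$, such that $B_k$, if it is reached, is central exactly when $w_k=1$.*

Here as in [7], the model is an assumption: it is not derived from a distribution on the inputs. The main result of [7], stated there as theorems 1.2 and 4.2, is the following.

**Theorem 1.1 (Skoda)** *In the Bernoulli model, the algorithm solves (PL) in at most $4n^5$ iterations and in time $O(n^7+\gamma n^6)$, on average.*

We prove it in a stronger form.

**Theorem 1.2** *In the Bernoulli model, the algorithm solves (PL) with an expected number of iterations at most $10n^2\ln n\le 4n^5$. Its expected running time is $O((n^4+\gamma n^3)\log n)$.*

The only earlier proof of theorem 1.1 that we know is the original one. It attaches a digraph of additions and exchanges to each feasible basis, and obtains an optimality criterion from unions of tight sets. It then decomposes the unit vectors along paths of the digraph, in order to bound from below the height of the new vertex above the current hyperplane.

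We need none of these steps. We fix one rank inequality which is tight at $\lambda_{\max}u$ and look at its slack at the current point. Each central basis multiplies this slack by at most $1-1/n^2$. On the other hand, the slack is an integer at every vertex, so at a central basis it is at least $1/n^2$ unless the algorithm stops. Hence there are few central bases.

The first of these two facts rests on known ideas. It combines the computation in [7, lemma 4.1], which we redo in one line, with A.A. Farley's bound for column generation [4]. T. Kitahara and S. Mizuno [6], following Y. Ye [8], proved a geometric decrease of the same kind for the simplex method with Dantzig's rule. Their estimates involve the smallest positive coordinate over all basic feasible solutions, which here can be arbitrarily small. Ending a geometric decrease by an integrality argument is also a classical device [1, chapter 3]. What we add is the observation that, at a central basis, the slack of one optimal inequality supplies the required integrality argument.

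Section 2 describes the algorithm. The proof occupies sections 2.1 and 2.2, and section 2.3 carries it over to other polytopes.

## 2 The algorithm and its analysis

A *feasible basis* is a family $(X_1,\dots,X_n)$ of linearly independent vertices of $P$ such that, for some $\lambda>0$,

$$\lambda u=\sum_{i=1}^n\alpha_iX_i,\qquad \sum_{i=1}^n\alpha_i=1,\qquad \alpha_i\ge0. \tag{1}$$

The basis determines $\lambda$ and the $\alpha_i$. Let $h$ be the linear form such that $h(X_i)=1$ for all $i$. By (1), $h(u)=1/\lambda$.

**Algorithm.** Start with the basis $B_0$ of unit vectors.

**Step 1:** Use the greedy algorithm to find a vertex $X_{n+1}$ maximizing $h$ on $P$, and set $M=h(X_{n+1})$. If $M=1$, return $\lambda$ and stop.

**Step 2:** Write $X_{n+1}=\sum_{i=1}^n t_iX_i$, so that $\sum_i t_i=M>1$. Among the indices with $t_j>0$, choose $j$ minimizing $\alpha_j/t_j$. Replace $X_j$ by $X_{n+1}$ and go to step 1.

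The new family is a feasible basis. Indeed it is linearly independent because $t_j\neq0$, and with $\theta=\alpha_j/t_j$ we have

$$\lambda u=\theta X_{n+1}+\sum_{i\ne j}(\alpha_i-\theta t_i)X_i.$$

The coefficients are nonnegative and not all zero, so we may divide by their sum. Moreover, since $\lambda_{\max}u\in P$,

$$M\ \ge\ h(\lambda_{\max}u)=\frac{\lambda_{\max}}{\lambda}. \tag{2}$$

In particular, the value returned when $M=1$ is $\lambda_{\max}$.

In [7, sections 4 and 4.3], step 2 is expressed with the linear forms $h_i$ equal to $1$ at all the $n+1$ vertices other than $X_i$: one maximizes $h_i(u)$ subject to $h_i(X_i)<1$. This is the same rule, because $h_i(X_i)=1-(M-1)/t_i$ and $h_i(\lambda u)=1-(M-1)\alpha_i/t_i$. We will only use that the new basis is feasible and contains $X_{n+1}$, so ties may be broken in any way.

An iteration takes time $O(n^2+\gamma n)$. To see this, keep the inverse of the matrix with columns $X_1,\dots,X_n$. It gives $h$, $\lambda$, the $\alpha_i$ and the $t_i$ in $O(n^2)$ operations, and one pivot updates it at the same cost. Its entries are quotients of determinants of $0$–$1$ matrices, so they have polynomial size. The greedy algorithm needs one sort and at most $n$ independence tests.

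### 2.1 Control of the slack

**Theorem 2.1** *Let $K=\lceil 3n^2\ln n\rceil$. In any run of the algorithm, at most $K$ of the bases $B_1,B_2,\dots$ are central. If a $K$-th one is reached, the algorithm stops at that basis.*

**Proof:** Choose $S\subseteq E$ minimizing $r(S)/u(S)$ among the sets with $u(S)>0$. Then $\lambda_{\max}u(S)=r(S)>0$. The slack

$$s(x)=r(S)-x(S)$$

is an affine function. It lies in $[0,n]$ on $P$, it is an integer at each vertex, and $s(\lambda u)=(\lambda_{\max}-\lambda)\,u(S)$.

*The slack decreases geometrically.* Suppose step 2 moves from $\lambda u$ to $\lambda'u$, and let $\beta$ be the coefficient of $X_{n+1}$ in the new convex combination. The old form $h$ equals $1$ at all the other vertices of this combination. Applying $h$ and then (2), we get

$$\frac{\lambda'}{\lambda}=(1-\beta)+\beta M\ \ge\ (1-\beta)+\beta\,\frac{\lambda_{\max}}{\lambda}.$$

Hence $\lambda_{\max}-\lambda'\le(1-\beta)(\lambda_{\max}-\lambda)$, that is,

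$$s(\lambda'u)\le(1-\beta)\,s(\lambda u). \tag{3}$$

We always have $\beta\geq 0$, and $\beta\ge1/n^2$ when the new basis is central. So at the $K$-th central basis, written as in (1),

$$\sum_{i=1}^n\alpha_i\,s(X_i)=s(\lambda u)\le n\left(1-\frac1{n^2}\right)^{K}<n\,e^{-K/n^2}\le\frac1{n^2}. \tag{4}$$

*A small slack stops the algorithm.* In (4), each $\alpha_i$ is at least $1/n^2$ and each $s(X_i)$ is a nonnegative integer. Therefore $s(X_i)=0$ for all $i$. The linear forms $h$ and $x\mapsto x(S)/r(S)$ then agree on $X_1,\dots,X_n$, so they are equal. Thus $h\le1$ on $P$, and step 1 finds $M=1$. $\square$

### 2.2 Average number of iterations

**Proof of theorem 1.2:** Let $N$ be the number of executions of step 1, and let $T$ be the index of the $K$-th term equal to $1$ in $w_1,w_2,\dots$. By theorem 2.1, the algorithm cannot go beyond $B_T$, so $N\le T+1$. The variable $T$ is a sum of $K$ geometric waiting times, each of mean

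$$\frac1p=\left(1+\frac1{n-1}\right)^{n-1}<e.$$

Using $n\ge 2$, and in particular $n^2\ln n>2.7$, we obtain

$$\mathbb E(N)\le\frac Kp+1\le 3e\,n^2\ln n+e+1\le10\,n^2\ln n\le4n^5.$$

So the algorithm stops almost surely, and by (2) it returns $\lambda_{\max}$. Multiplying by the cost $O(n^2+\gamma n)$ of an iteration gives the running time. $\square$

**Remark.** The same bound holds under a hypothesis without independence. Suppose that each $B_k$, $k\ge1$, is central with probability at least $p$, given that it is reached. Then, by theorem 2.1,

$$p\,\mathbb E(N-1)=p\sum_{k\ge1}\Pr(B_k\text{ is reached})\le\sum_{k\ge1}\Pr(B_k\text{ is reached and central})\le K.$$

### 2.3 Case of other integral polytopes

The proof of theorem 2.1 makes no use of the exchange property, which leads to the following extension.

**Proposition 2.1** *Let $n\geq 2$ and let $Q\subseteq\mathbb R^n$ be a polytope with integer vertices. Suppose $Q$ is defined by $x\ge0$ and finitely many inequalities $\langle a,x\rangle\le b$ with $a\in\mathbb Z^n_+$ and $b\in\{1,\dots,L\}$. Run the algorithm on $Q$ from a feasible basis, with any method for finding a maximizing vertex in step 1. In the Bernoulli model, the expected number of iterations is at most $e\lceil n^2\ln(Ln^2)\rceil+1$.*

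**Proof:** Among the inequalities with $\langle a,u\rangle>0$, choose one minimizing $b/\langle a,u\rangle$, and set $s(x)=b-\langle a,x\rangle$. This function vanishes at $\lambda_{\max}u$, lies in $[0,L]$ on $Q$, and is an integer at each vertex. Inequality (3) is unchanged. With $K=\lceil n^2\ln(Ln^2)\rceil$, inequality (4) holds with the factor $L$ in place of $n$. At the $K$-th central basis we thus have $h(x)=\langle a,x\rangle/b$, and the algorithm stops. As before, $\mathbb E(N)\le K/p+1$. $\square$

This applies to an integer-valued polymatroid function $f$ which is positive on singletons. One takes $L=f(E)$ and starts from the nonzero vertices on the coordinate axes.

It also applies to the matching polytope of a simple graph with $n$ edges and no isolated vertex, a case suggested in the conclusion of [7]. By [2], this polytope is defined by $x\geq0$, the degree inequalities $x(\delta(v))\le1$, and the inequalities $x(E[U])\le(|U|-1)/2$ for the vertex sets $U$ of odd size at least $3$. One may therefore take $L=n$ and start from the unit vectors.

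## 3 Conclusion

On every matroid and for every direction $u$, Skoda's algorithm meets only $O(n^2\log n)$ central bases. In the Bernoulli model this gives $O(n^2\log n)$ iterations on average, within a logarithmic factor of the behaviour suggested by the numerical tests in [7]. Without a probabilistic hypothesis, our argument does not bound the number of bases which are not central. It therefore does not decide whether the algorithm is polynomial in the worst case.
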